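# The Computational Price of Cascades in Bandits for Capacitated Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching incentives to agents under capacity constraints is NP-hard, so Fiez, Sekar, Zheng, and Ratliff (2018) measure regret against the greedy matching. We ask whether this easily computed benchmark is also easy to compete with. For $m$ agents, $n$ rounds, and gap $\Delta$, we show that the best regret of a policy with running time $2^k$ is $\min\{mn,\ m^3/(k\Delta^2)\}$, up to a factor $O(\log^2 m)$. This holds from polynomial time up to time $2^{m^{\Omega(1)}}$. The lower bound assumes the randomized exponential time hypothesis, and it holds even when the greedy matching is exactly optimal. Its proof programs a cascade of greedy decisions to write a probabilistically checkable proof. The upper bound is unconditional and allows hidden Markovian preferences.

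## 1 INTRODUCTION

A platform that learns which incentives to offer its users is limited both by its data and by its computing power. When supply constraints make the best assignment intractable, a common remedy is to compete with what a fast heuristic would do if it knew the users' preferences. Fiez et al. (2018) take this route with the greedy matching. Their algorithm, MG-EUCB, has a regret bound of order $m^4\log n/\Delta^2$.

Two features of this bound stand out. First, it contains $1/\Delta^2$ and gives no guarantee as the gap closes. Second, it pays for what the authors call *cascading sub-optimality*, in which one wrong comparison displaces a long sequence of edges. Neither feature is forced by a lack of data. With static preferences, a policy with unlimited computation has regret $\tilde O(\sqrt{m^3n})$ against the optimal matching, whatever the gap.

This raises a question: *what do cascades cost a policy that must be efficient?* Such a policy need not imitate the greedy algorithm. It may play any feasible matching, and it only has to earn as much as the benchmark.

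### 1.1 CONTRIBUTIONS AND ORGANIZATION

After the preliminaries (Section 2), we study cascades offline (Section 3). We show that a few near-ties can steer the greedy algorithm to an optimal matching that is otherwise hard even to approximate (Theorem 1). Section 4 contains three results on the online problem.

- Under the randomized exponential time hypothesis, every policy with running time $2^k$ has regret $\Omega(\min\{mn,m^3/(k\Delta^2)\})$. If we assume only $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time policy has regret $\mathrm{poly}(m)\,n^{1-\delta}$ against the greedy matching (Theorem 2).
- A new algorithm, ProbeGreedy, attains this trade-off up to a factor $O(\log^2m)$ (Theorem 3 and Corollary 1).
- The polynomial-time version of ProbeGreedy has regret $O((m^3\log m+m^2\log n)/\Delta^2)$. In contrast, MG-EUCB can have regret $\Omega(m^3\log n/\Delta^2)$ (Proposition 1).

Thus an efficient policy must pay for cascades, but the payment need not grow with the horizon.

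### 1.2 BACKGROUND AND RELATED WORK

Combinatorial bandit algorithms usually call an exact oracle (Kveton et al., 2015) or compete with a fixed fraction of the optimum (Chen et al., 2016). Regret against the greedy solution itself was studied by Lin et al. (2015), whose bounds also contain squared gaps. The closest lower bound is due to Kong et al. (2021). They prove that one algorithm, Thompson sampling with a greedy oracle, has regret $\Omega(\log n/\Delta^2)$. Our bound covers all efficient policies and determines the dependence on size and running time. In matching markets, squared gaps arise for statistical reasons when regret is charged to individual players (Liu et al., 2020; Xu et al., 2026). We measure total reward.

Deligkas et al. (2017) show that it is hard to find the best way of breaking ties in a greedy matching. Their solutions must be greedy outputs, so their result does not constrain our policies. Computational barriers to learning are known for classification (Decatur et al., 2000), reinforcement learning (Kane et al., 2022), and robust bandits with an efficient planner (Kosoy and Pathak, 2026). We share with this line of work the strategy of running a learner in a simulated environment.

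Our construction uses three classical ideas: the simulation of circuits by greedy algorithms (Cook, 1985), the variable rings of three-dimensional matching (Garey and Johnson, 1979; Kann, 1991), and the hidden biased coin of Auer et al. (2002). To our knowledge, their combination and the resulting trade-off are new.

## 2 PRELIMINARIES

There are $m\ge2$ agents and $m$ incentives, and $\mathcal P$ is the set of agent–incentive pairs, called edges. Each agent has a hidden state in a finite set. Playing an edge $e$ yields a reward in $[0,1]$ whose law depends on $e$ and on the state of its agent. That state then moves according to an irreducible, aperiodic kernel $P_e$. Let $\mu_e$ be the stationary mean reward of $e$, and let $\mu(M)=\sum_{e\in M}\mu_e$.

As in Fiez et al. (2018), the designer knows a mixing constant $C\ge1$. From any state, the expected total reward of $N$ consecutive plays of $e$ is within $C$ of $N\mu_e$. An instance is *static* if every agent has a single state.

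### 2.1 CAPACITATED MATCHING

The edges are partitioned into known classes, and class $\xi$ has an integer capacity $b_\xi\ge1$. A matching is *feasible* if it contains at most $b_\xi$ edges of each class $\xi$. When all capacities are one, we regard an edge as using three *resources*: its agent, its incentive, and its class. A set of edges is then feasible exactly when no two of them share a resource.

Given weights $w$, the greedy algorithm scans the edges in decreasing order of weight, with a fixed rule for ties. It accepts each edge that preserves feasibility. Call the output $G(w)$, and put $G^*=G(\mu)$. Let $\operatorname{gap}(w)$ be the largest $\delta\ge0$ such that
$$\{e\}\cup\{g\in G(w):w_g\ge w_e+\delta\}\quad\text{is infeasible for every }e\notin G(w).$$
An instance is *$\Delta$-separated* if $\operatorname{gap}(\mu)\ge\Delta$. The minimum gap of Fiez et al. is no larger than ours. It also includes the differences between consecutive edges of $G^*$, so it is $O(1/m)$. We likewise work with $\Delta\le1/m$.

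In each round $t\le n$, a policy chooses a feasible matching $M_t$ and observes the reward of each chosen edge.

**Definition 1.** The regret of a policy is
$$R(n)=n\,\mu(G^*)-\mathbb E[\text{total reward in rounds }1,\dots,n].$$

A round is one iteration in the terminology of Fiez et al., so policies that work in epochs are included. A policy is a uniform randomized algorithm, and its *running time* is the total over all $n$ rounds.

### 2.2 TECHNICAL CHALLENGES

A long cascade is not by itself an obstacle to learning.

**Example 1 (A harmless cascade).** Arrange $\Theta(m)$ edges as the nodes of a complete binary tree, each sharing a different resource with each of its neighbors. Give them weights near $1/2$ that decrease with depth. Add a rival edge that shares the root's remaining resource and nearly ties with it. The greedy algorithm takes the even levels if the root wins and the odd levels otherwise. One comparison therefore changes the benchmark by $\Theta(m)$. However, a policy can ignore the comparison and play the heavier of the two outcomes.

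A lower bound must overcome three difficulties. The good outcome must be hard to find even for a policy that knows the whole cascade. It must be triggered by only a few edges, since many trigger edges could be explored in parallel. Finally, the policy must be unable to recover its losses by outperforming the greedy algorithm elsewhere.

## 3 GREEDY OFFLINE MATCHING

### 3.1 PROGRAMMING A CASCADE

We use the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) with its efficient map from witnesses to proofs (Goldreich, 2008, Section 9.3.2). Combined with the occurrence reduction of Papadimitriou and Yannakakis (1991), which only copies variables, it reads as follows.

**PCP theorem.** *There are constants $\varepsilon_0>0$ and $d$, and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a CNF formula $\psi$ and a Boolean circuit $\Pi$, with the following properties. Every clause of $\psi$ has at most three literals, and every variable occurs at most $d$ times. If $z$ satisfies $\varphi$, then $\Pi(z)$ satisfies $\psi$. If $\varphi$ is unsatisfiable, every assignment violates at least a fraction $\varepsilon_0$ of the clauses of $\psi$.*

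For a formula with $L$ variables, our instance has $L$ *selector classes*
$$\xi_j=A_0\times(I_{j,0}\cup I_{j,1}),\qquad j=1,\dots,L.$$
Here $A_0$ is a set of $\lfloor m/2\rfloor$ agents, and the $I_{j,b}$ are disjoint sets of incentives of equal size. Put $K=|A_0||I_{j,b}|$.

A *key* $\kappa=(e_1,\dots,e_L)$ consists of one edge from each selector class. It *spells* $z\in\{0,1\}^L$ if $e_j\in A_0\times I_{j,z_j}$ for every $j$. It is *proper* if its agents are distinct. The weights $\mu^\kappa$ equal $1/2+\Delta$ on the edges of the key and $1/2$ on the other selector edges. All remaining weights are independent of the key.

**Theorem 1.** *There are constants $\varepsilon>0$ and $\gamma_0$ with the following property. Let $\varphi$ be a 3-CNF formula with $L\ge2$ variables and no repeated clauses, let $m\ge L^{\gamma_0}$, and let $0<\Delta\le1/(100m)$. In polynomial time one can construct an instance of the above form, with unit capacities and $K\ge\varepsilon m^2/L$. One can also construct a polynomial-time test, independent of the key, that declares some feasible matchings to be certificates. These satisfy:*

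*(i) If $\varphi$ is unsatisfiable, there is no certificate.*

*(ii) If $\kappa$ is proper and spells a satisfying assignment, then $\mu^\kappa$ is $\Delta$-separated and $G(\mu^\kappa)$ has maximum weight. Moreover, every feasible matching that is not a certificate is lighter than $G(\mu^\kappa)$ by at least $\varepsilon m$.*

The proof is in Appendix A.1. The greedy scan reads the key, evaluates $\Pi$, and uses the result to solve many copies of a matching problem that encodes $\psi$. Each weight is bounded by a sum of resource prices, and these prices prove that the greedy output is optimal.

### 3.2 PROPERTIES OF GREEDY MATCHINGS

Our algorithm rests on two elementary facts. For a feasible set $S$ and a set of edges $E$ disjoint from it, let $G(w;S,E)$ be the output of the greedy algorithm when it starts from $S$ and scans only $E$.

**Lemma 1.** *Let $S\subseteq G(w)$ and $G(w)\setminus S\subseteq E$. If $|w'_e-w_e|<\operatorname{gap}(w)/2$ for all $e\in E$, then $G(w';S,E)=G(w)$.*

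*Proof.* We show by induction that the current set consists of $S$ and the scanned edges of $G(w)$. The next edge is accepted if it belongs to $G(w)$. Suppose it is some $e\notin G(w)$. Every $g\in G(w)$ with $w_g\ge w_e+\operatorname{gap}(w)$ either lies in $S$ or has $w'_g>w'_e$. All such edges are already present, so $e$ is rejected. ∎

**Lemma 2.** *For feasible $B$ and $F$, one can compute a feasible matching $B\oplus F\supseteq F$ that omits at most $3|F|$ edges of $B$.*

*Proof.* Insert the edges of $F\setminus B$ one at a time. For each, delete the edges sharing its agent or incentive. If its class is still full, delete one more edge of that class that is not in $F$. Such an edge exists because $F$ is feasible. ∎

## 4 ONLINE MATCHING: TIME VERSUS REGRET

### 4.1 LOWER BOUND

The *randomized exponential time hypothesis* (rETH) states that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $L$ variables in time $O(2^{sL})$ (Impagliazzo and Paturi, 2001; Dell et al., 2014).

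Call an instance *plain* if it is static, has unit capacities, and has a greedy matching of maximum weight.

**Theorem 2.** *Let $\Delta\le1/(100m)$ be a power of $1/2$, which may be revealed to the policy.*

*(a) Under rETH, there are constants $c>0$ and $\gamma\ge3$ with the following property. Let $m,n,\Delta$ be functions of $k$, computable in time $\mathrm{poly}(k)$, with $k^\gamma\le m\le2^k$ and $n\le2^k$. Consider any policy whose running time at these parameters is at most $2^k$. For infinitely many $k$, there is a plain $\Delta$-separated instance on which*
$$R(n)\ge c\,\min\Big\{mn,\ \frac{m^3}{k\Delta^2}\Big\}.$$

*(b) Assume $\mathrm{NP}\neq\mathrm{RP}$, and fix a rational $\delta\in(0,1)$. Let $1/\Delta$ be a polynomially bounded, polynomial-time computable function of $m$, and let $n=\lfloor m^{2-\delta}/\Delta^2\rfloor$. Consider any policy with running time $\mathrm{poly}(m,n)$. For infinitely many $m$, there is a plain $\Delta$-separated instance on which $R(n)\ge\varepsilon mn/2$.*

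In part (b), the horizon can be an arbitrarily large power of $m$. Hence no polynomial-time policy has a gap-free bound $\mathrm{poly}(m)\,n^{1-\delta'}$ for any $\delta'>0$.

The obstacle is computational. On static instances, CombUCB1 with an exact oracle has regret $O(\sqrt{m^3n\log n}+m^3)$ (Kveton et al., 2015). At $n=m^2/(k\Delta^2)$ this is $\tilde O(m^{5/2}/\Delta)$, far below the bound in part (a).

The proof is in Appendix A.2. The reduction does not know a satisfying assignment, so it runs the policy on a *random* key. Over a short horizon, the transcript carries only a small fraction of a bit about each selector class. A policy that succeeds on the correct key must therefore succeed on a random key with probability far above $2^{-L}$.

### 4.2 PROBEGREEDY ALGORITHM AND ANALYSIS

Fix an integer $1\le q\le m$. Call a class $\xi$, and each of its edges, *scarce* if $|\xi|/b_\xi>m^2/q$. Let $E_c$ be the set of the remaining, *common* edges. Scarce edges are slow to sample. However, their classes have total capacity less than $q$, so we can enumerate the ways in which $G^*$ might use them.

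Partition $E_c$ by first fit into feasible *groups* of at most $q$ edges. An edge is refused by at most $2m-2$ groups because of its agent or incentive, by at most $m^2/q$ because of its class, and by at most $m^2/q$ because they are full. Hence there are at most $4m^2/q$ groups. Put
$$\Lambda=\log(2m^2n^2),\qquad \rho_\ell=C\sqrt{72\Lambda/2^\ell}.$$

**Algorithm 1: ProbeGreedy$(q)$.** Set $B_0=\emptyset$. For phases $\ell=1,2,\dots$, until round $n$:

1. For each group $F$, play $B_{\ell-1}\oplus F$ for a block of $q2^\ell$ rounds. For each scarce edge $e$, play $B_{\ell-1}\oplus\{e\}$ for a block of $2^\ell$ rounds. Let $\hat w_e$ be the average reward of $e$ in its own block.
2. If $\operatorname{gap}(\hat w)>2\rho_\ell$, play $G(\hat w)$ in all remaining rounds.
3. Otherwise, compute $G(\hat w;S,E_c)$ for every feasible set $S$ of scarce edges. Let $B_\ell$ be the one whose common edges have the largest total $\hat w$-weight.

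Step 1 explores by local replacement, so a probe never starts a cascade. Step 3 spends computation to find a good base matching before the scarce edges are resolved.

**Theorem 3.** *ProbeGreedy$(q)$ uses $m^{3q}\,\mathrm{poly}(m,n)$ arithmetic operations and does not need to know $\Delta$. On every $\Delta$-separated instance with $\Delta\le1/m$, static or not,*
$$R(n)=O\!\left(\frac{C^2}{\Delta^2}\Big(\frac{m^3\log m}{q}+q\,m^2\log(mn)\Big)\right).$$

The proof is in Appendix A.3.

**Corollary 1.** *There is a constant $\gamma_1$ such that, whenever $\gamma_1\log_2(mn)\le k\le m^{1/3}$ and $\Delta\le1/m$, a policy with running time $2^k$ achieves*
$$R(n)=O\Big(\min\Big\{mn,\ \frac{C^2m^3\log^2m}{k\Delta^2}\Big\}\Big)$$
*on every $\Delta$-separated instance.*

*Proof.* Take $q=\lfloor k/(\gamma_1\log_2m)\rfloor\ge1$. The time bound holds when $\gamma_1$ is large. The second term in Theorem 3 is dominated by the first, because $qm^2\log(mn)\le k^2m^2\le m^3/k$. The bound $R(n)\le mn$ is trivial. ∎

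Static instances admit $C=1$, so Corollary 1 matches Theorem 2(a) up to a factor $O(\log^2m)$. In particular, suppose that $1/\Delta$ and $n\ge m^2/\Delta^2$ are polynomial in $m$. Under rETH, the best regret achievable in polynomial time then lies between
$$\Omega\Big(\frac{m^3}{\Delta^2\log m}\Big)\quad\text{and}\quad O\Big(\frac{C^2m^3\log m}{\Delta^2}\Big).$$

With $q=1$, the coefficient of $\log n$ in Theorem 3 is $O(C^2m^2/\Delta^2)$. MG-EUCB can be worse by a factor of $m$, because each of its exploratory epochs may trigger a full cascade.

**Proposition 1.** *There is a constant $c'>0$ such that, for all large $m$ and all $0<\Delta\le c'/m$, some plain $\Delta$-separated instance has the following property. The matchings $M_t$ chosen by MG-EUCB in epochs $t=1,2,\dots$ satisfy*
$$\liminf_{n\to\infty}\frac1{\log n}\sum_{t\le n}\big(\mu(G^*)-\mu(M_t)\big)\ge\frac{c'm^3}{\Delta^2}.$$

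The sum is the regret as defined by Fiez et al. Counting every round of each epoch can only increase it. The proof is in Appendix A.4.

## 5 CONCLUSION

Replacing the optimal matching by the greedy matching does not remove the hardness of the learning problem. Under rETH, the optimal regret for long horizons is inversely proportional to the logarithm of the running time, up to a factor $O(\log^2m)$. We leave open whether this factor can be removed. We also leave open the range $k>m^{1/\gamma}$, where the circuit $\Pi$ no longer fits in our instance.

## A PROOFS

### A.1 PROOF OF THEOREM 1

Apply the PCP theorem to $\varphi$, and let $Q$ be the number of clauses of $\psi$. We may assume that $\psi$ has at most $3Q$ variables. Both $Q$ and the size of $\Pi$ are $\mathrm{poly}(L)$. Let $\beta>0$ be a small rational constant, and take $|I_{j,b}|=\lfloor\beta m/L\rfloor$. Every resource introduced below is new unless stated otherwise.

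**Step 1: The payload.** Make $\lfloor\beta m/Q\rfloor$ disjoint copies of the following gadget.

For each variable $x$ of $\psi$, create a *ring* of edges $f_0,\dots,f_{2d+1}$, each in a different class. For $0\le r\le d$, the edges $f_{2r},f_{2r+1}$ share an agent, and the edges $f_{2r+1},f_{2r+2}$ share an incentive. Indices are taken modulo $2d+2$.

For each clause, create one agent, with one edge per literal. If the literal is the $r$-th occurrence of $x$, where $1\le r\le d$, its edge has a new incentive. The edge belongs to the class of $f_{2r+1}$ if the literal is positive, and to the class of $f_{2r}$ if it is negative.

The agents created here are the *payload agents*. Let $u(M)$ be the number of them that $M$ does not match through a ring edge or a clause edge.

Fix a feasible $M$ and one copy of the gadget. If all $d+1$ agents of the ring of $x$ are matched through ring edges, then $M$ contains either all its even edges or all its odd edges. Set $x$ to true in the first case and to false in the second. If the ring is incomplete, set $x$ arbitrarily.

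A clause edge in $M$ whose ring is complete corresponds to a true literal. So every violated clause either has its agent counted in $u(M)$ or contains a variable with an incomplete ring. Each incomplete ring contributes to $u(M)$ and affects at most $d$ clauses. If $\varphi$ is unsatisfiable, summing over the copies gives
$$u(M)\ge\lfloor\beta m/Q\rfloor\,\frac{\varepsilon_0Q}{d}\ge\varepsilon_1m,\qquad \varepsilon_1:=\frac{\beta\varepsilon_0}{2d},$$
provided that $Q\le\beta m$. Declare $M$ a certificate if $u(M)<\varepsilon_1m$. This proves (i).

**Step 2: The circuit.** Consider a circuit with one input for each incentive in $\bigcup_jI_{j,1}$, equal to one when the key leaves that incentive free. The circuit computes $z_j$ as the NAND of the inputs from $I_{j,1}$, and then computes $y=\Pi(z)$. For every ring in every copy, it outputs $\neg y_x$, where $x$ is the ring's variable.

Write the circuit as an acyclic network in which every non-input node computes the NOR of its predecessors. Implement fan-out by binary trees of double negations. With constant overhead, every node has total degree at most three, every input has degree at most two, and every output has degree one.

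Now replace each arc $v\to v'$ by a path $v\to p\to p'\to v'$. This inserts two negations and does not change the computation. Label every arc *agent*, *incentive*, or *class* as follows.

- At each original node, give the incident arcs distinct labels. Avoid *incentive* at an input and *class* at an output.
- Give each middle arc $p\to p'$ a label different from those of its two adjacent arcs.

Turn each node into an edge of the instance. Turn each arc into a resource of the labeled kind, shared by its two endpoints. An input edge uses the incentive that it reads. An output edge uses the class of $f_0$ in its ring. Fill all remaining slots with new resources.

Call the circuit, ring, and clause edges *working edges*. Any two of them share at most one resource, so they are distinct agent–incentive pairs. Order them as follows: the circuit edges in topological order, then each ring in the order $f_0,\dots,f_{2d+1}$, and then the clause edges.

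Suppose that a proper key spelling $z$ has been accepted, and scan the working edges in this order. An input edge is accepted exactly when its incentive is free. Any other circuit edge is accepted exactly when none of its predecessors was accepted. Thus the scan evaluates the network.

It follows that $f_0$ is accepted exactly when $y_x=1$. The scan then takes the even edges of the ring if $y_x=1$, and the odd edges otherwise. A clause agent is therefore matched exactly when $y$ satisfies the clause. In particular, if $z$ satisfies $\varphi$, every payload agent is matched.

**Step 3: Weights and prices.** There will be at most $m$ working edges. Give the $r$-th one the weight
$$w_r=0.3+\frac{m-r}{100m}\in[0.30,\,0.31].$$

Call a resource of a working edge *private* if no other working edge or selector edge uses it. Subdivision edges, output edges, and clause edges all have a private resource. Consequently, no two working edges without a private resource share a class. Assign prices in three stages.

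1. Give price $0.1$ to every resource of a working edge and to every incentive in $\bigcup_{j,b}I_{j,b}$.
2. For each working edge without a private resource, raise the price of its class until its three prices sum to its weight.
3. For each other working edge, adjust the price of one private resource until its three prices sum to its weight.

All these prices lie in $[0.09,0.11]$. Create one more class, the *junk class*, with price $0.1$.

For each resource priced so far, except the payload agents, add a *filler* edge. It uses that resource and two new resources, and its weight is that resource's price. No two fillers share a resource.

Apart from $A_0$, we have used $O(\beta m)+\mathrm{poly}(L)$ agents, incentives, and working edges. Choose $\beta$ small and then $\gamma_0\ge3$ large, so that each of these counts is at most $m/2$ and $\max\{Q,L\}\le\beta m$. Add new agents and incentives until there are $m$ of each. Put every unused agent–incentive pair in the junk class, with weight zero.

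Finally, give each selector class the price $0.4+\Delta$, and give all remaining resources price zero. Every edge now weighs at most the sum of its three prices. Equality holds for the edges of the key, the working edges, and the fillers.

**Step 4: Verification of (ii).** Let $\kappa$ be proper and spell a satisfying assignment. The greedy scan proceeds as follows.

- It accepts the edges of the key and rejects the other selector edges.
- It processes the working edges as in Step 2.
- It accepts each filler whose priced resource is still free, including the filler of the junk class.
- It rejects all edges of weight zero.

Each rejected edge shares a resource with an accepted edge that is heavier by at least $\min\{\Delta,1/(100m)\}=\Delta$. So the instance is $\Delta$-separated.

The greedy matching uses every resource of positive price, and each of its edges weighs exactly the sum of its prices. Its weight is therefore the total of all prices. Now take any feasible $M$ and discard its edges of weight zero. What remains weighs at most the total price of the resources that it uses, and it misses $u(M)$ payload agents. Hence
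$$\mu^\kappa(G(\mu^\kappa))-\mu^\kappa(M)\ge0.09\,u(M).\tag{1}$$
Since $K\ge\beta m^2/(6L)$, the theorem holds with $\varepsilon=\min\{\beta/6,\ 0.09\,\varepsilon_1\}$. ∎

### A.2 PROOF OF THEOREM 2

Make $\mu^\kappa$ a static bandit instance, with independent Bernoulli rewards on the selector edges and deterministic rewards elsewhere. If the policy exceeds its time bound or outputs an infeasible set, we treat it as playing the empty matching. It can then be run with any key.

**Lemma 3.** *Let $z$ satisfy $\varphi$, and let $1\le n_0\le n$. Suppose that $R(n)\le\varepsilon mn_0/2$ for every proper key that spells $z$. Run the policy with a key drawn uniformly from $\xi_1\times\dots\times\xi_L$. Then it plays a certificate within $n_0$ rounds with probability at least*
$$\exp\big(-4-16L\Delta\sqrt{n_0/K}\big).$$

*Proof.* Let $\mathcal E$ be the event that a certificate is played within $n_0$ rounds. For $v\in\{0,1\}^L$, let $\mathbb P_v$ be the law of the transcript of these rounds when the key is uniform among all keys that spell $v$. The law under a uniformly random key is $\bar{\mathbb P}=2^{-L}\sum_v\mathbb P_v$.

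*Success on the correct key.* Fix a proper key that spells $z$. By Theorem 1(ii), every round has nonnegative regret, and a round without a certificate has regret at least $\varepsilon m$. So $\mathcal E$ has probability at least $1/2$. A random key that spells $z$ is improper with probability at most $\binom L2/\lfloor m/2\rfloor\le1/2$. Therefore
$$\mathbb P_z(\mathcal E)\ge1/4.\tag{2}$$

*Changing one bit.* Let $z^j$ be $z$ with bit $j$ flipped. Let $\mathbb Q_j$ be defined like $\mathbb P_z$, except that every edge of $\xi_j$ has mean $1/2$.

Fix the key edges outside $\xi_j$. Consider the divergence from the instance with no raised edge in $\xi_j$ to the instance in which $e_j$ is raised. By the chain rule, it equals the expected number of plays of $e_j$ in the first instance, times $\mathrm{kl}(\frac12,\frac12+\Delta)\le8\Delta^2$. At most one edge of $\xi_j$ is played in each round. The average of this divergence over the $K$ choices of $e_j$ is thus at most $8\Delta^2n_0/K$.

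Pinsker's inequality and convexity give $\mathrm{TV}(\mathbb P_z,\mathbb Q_j)\le2\Delta\sqrt{n_0/K}$. The same argument applies to $\mathbb P_{z^j}$, so
$$\mathrm{TV}(\mathbb P_z,\mathbb P_{z^j})\le4\Delta\sqrt{n_0/K}.\tag{3}$$

*Changing all bits.* The edges of the key are drawn independently. The probability of a transcript $\omega$ therefore factors as
$$\mathbb P_v(\omega)=\pi(\omega)\prod_j\lambda_{j,v_j}(\omega).$$
Here $\pi$ does not depend on $v$, and $\lambda_{j,b}$ is the likelihood of the rewards observed in $\xi_j$, averaged over $e_j\in A_0\times I_{j,b}$. Hence
$$\frac{\mathbb P_z}{\bar{\mathbb P}}=\prod_j\frac{2\lambda_{j,z_j}}{\lambda_{j,0}+\lambda_{j,1}}=\prod_j\frac{2\mathbb P_z}{\mathbb P_z+\mathbb P_{z^j}}.$$

For probability vectors $p$ and $p'$, the inequality $\log x\le x-1$ gives
$$\sum p\log\frac{2p}{p+p'}\le\sum\frac{p\,(p-p')}{p+p'}\le\sum(p-p')_+=\mathrm{TV}(p,p').$$
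Together with (3), this yields $\mathrm{KL}(\mathbb P_z\|\bar{\mathbb P})\le4L\Delta\sqrt{n_0/K}$.

On the other hand, the data-processing inequality gives
$$\mathrm{KL}(\mathbb P_z\|\bar{\mathbb P})\ge\mathbb P_z(\mathcal E)\log\frac1{\bar{\mathbb P}(\mathcal E)}-\log2.$$
The lemma now follows from (2). ∎

A *trial* builds the instance of Theorem 1, draws a uniformly random key, and simulates $n_0$ rounds. It accepts if the policy plays a certificate. By Theorem 1(i), a trial never accepts an unsatisfiable formula. Under the hypothesis of Lemma 3, it accepts a satisfiable formula with probability at least
$$\exp\Big(-4-16L\sqrt{\frac{n_0L\Delta^2}{\varepsilon m^2}}\Big).\tag{4}$$

**Part (a).** Since $m,n\le2^k$, a trial takes time at most $2^{c_0k}$ for large $k$, where $c_0$ is an absolute constant. Let $s$ be the constant in rETH. Choose an integer $\nu\ge3c_0/s$, and then a rational $c_1\in(0,1)$ with
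$$\exp\big(16\sqrt{c_1\nu/\varepsilon}\big)\le2^{s/3}.$$
Put $\gamma=\gamma_0+1$, $c=\varepsilon c_1/4$, and
$$n_0=\min\{n,\ \lfloor c_1m^2/(k\Delta^2)\rfloor\}.$$

Suppose that the conclusion fails. Then, for all large $k$, we have $R(n)\le\varepsilon mn_0/2$ on every plain $\Delta$-separated instance.

Given a large formula, add fewer than $\nu$ unused variables so that it has $L=\nu k$ variables. Since $m\ge k^\gamma\ge L^{\gamma_0}$ for large $k$, Theorem 1 applies. A trial takes time at most $2^{sL/3}$. By (4), it accepts a satisfiable formula with probability at least $e^{-4}2^{-sL/3}$. Running $O(2^{sL/3})$ independent trials decides 3-SAT with bounded error in time $O(2^{2sL/3})$. This contradicts rETH.

**Part (b).** Suppose that the conclusion fails for all large $m$. Given a formula with $L$ variables, take $n_0=n$ and $m=L^A$, for an integer $A\ge\max\{\gamma_0,3/\delta\}$. A trial then takes polynomial time. Since $L^3n\Delta^2/m^2\le1$, the probability in (4) is at least the constant $\exp(-4-16/\sqrt\varepsilon)$. Hence 3-SAT is in RP, a contradiction. ∎

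### A.3 PROOF OF THEOREM 3

There are at most $(m^2+1)^{q-1}\le m^{3q}$ feasible sets of scarce edges, which gives the time bound.

**Concentration.** Fix an edge $e$, and let $\bar r(\theta)$ be its mean reward in state $\theta$. The function $h=\sum_{t\ge0}(P_e^t\bar r-\mu_e)$ satisfies $|h|\le C$ and $h-P_eh=\bar r-\mu_e$. During consecutive plays of $e$,
$$r_t-\mu_e=X_t+h(\theta_t)-h(\theta_{t+1}),$$
where
$$X_t=r_t-\bar r(\theta_t)+h(\theta_{t+1})-P_eh(\theta_t).$$
The $X_t$ are martingale differences bounded by $3C$. Over a block of $N$ rounds, the terms in $h$ telescope to at most $2C$ in absolute value.

When $Nx\ge4C$, the Azuma–Hoeffding inequality therefore gives, conditionally on the past,
$$\Pr(|\hat w_e-\mu_e|\ge x)\le2\exp\Big(-\frac{Nx^2}{72C^2}\Big).\tag{5}$$
When $Nx<4C$, the right side exceeds one. So (5) holds for all $x>0$.

Let $\mathcal G$ be the event that, in every completed phase $\ell$, all estimation errors are smaller than $\rho_\ell$. By (5) and a union bound, $\Pr(\mathcal G^c)\le1/n$.

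**Stopping.** Assume that $\mathcal G$ holds. If the test in step 2 succeeds, Lemma 1 with $w=\hat w$ and $w'=\mu$ shows that $G(\hat w)=G^*$.

Let $\ell^*$ be the first phase with $4\rho_\ell<\Delta$, so that $N^*:=2^{\ell^*}=O(C^2\Lambda/\Delta^2)$. If this phase is completed, Lemma 1 with $w=\mu$ gives $G(\hat w)=G^*$. Hence $\operatorname{gap}(\hat w)\ge\Delta-2\rho_{\ell^*}>2\rho_{\ell^*}$, and the test succeeds. There are thus at most $\ell^*$ phases.

**Quality of the base matching.** Let $\mathcal D_\ell$ be the event that phase $\ell$ is completed and some common edge has error at least $\Delta/2$ in it. Let $\mathcal D_0$ be the sure event. Put $H=288C^2/(q\Delta^2)\ge1$. By (5),
$$\Pr(\mathcal D_\ell)\le\min\{1,\ 2m^2e^{-2^\ell/H}\}.$$

Outside $\mathcal D_\ell$, apply Lemma 1 with $S=G^*\setminus E_c$. It shows that $G^*$ is one of the candidates in step 3. The matching $G^*$ has fewer than $q$ scarce edges. So on $\mathcal G\setminus\mathcal D_\ell$,
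$$\mu(B_\ell)\ge\mu(B_\ell\cap E_c)\ge\mu(G^*\cap E_c)-2m\rho_\ell\ge\mu(G^*)-q-2m\rho_\ell.$$

**Summing over the phases.** Phase $\ell$ lasts at most $5m^22^\ell$ rounds. By Lemma 2, its probes cost at most $3qm^22^\ell$ in total, relative to playing $B_{\ell-1}$. The event $\mathcal G^c$ contributes at most $m$ in expectation. Therefore
$$\mathbb E\sum_{t\le n}\big(\mu(G^*)-\mu(M_t)\big)\le m+\sum_{\ell=1}^{\ell^*}m^22^\ell\Big(8q+10m\rho_{\ell-1}+5m\Pr(\mathcal D_{\ell-1})\Big).$$
The three parts of the sum are
$$O(qm^2N^*),\qquad O\big(Cm^3\sqrt{\Lambda N^*}\big),\qquad O(m^3H\log m).$$
For the last part, split the sum at $2^{\ell-1}=H\log(2m^2)$. The terms before this point grow geometrically, and those after it decay doubly exponentially.

**Mixing.** Count the final commitment as one block. The length of each block is known when it begins. Its expected reward therefore differs from its stationary value by at most $mC$. The expected number of blocks is at most $m^2\ell^*+2$. Mixing thus adds $O(Cm^3\ell^*)=O(Cm^3\sqrt{N^*})$ to the regret.

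Finally, $\Delta\le1/m$ gives
$$Cm^3\sqrt{\Lambda N^*}=O(C^2m^3\Lambda/\Delta)=O(C^2m^2\Lambda/\Delta^2).$$
Substituting the values of $N^*$ and $H$ completes the proof. ∎

### A.4 PROOF OF PROPOSITION 1

Use the construction of Appendix A.1 with $L=1$, with $\psi$ equal to the single clause $(x)$, and with $\Pi$ equal to the identity. Let the key $e^*$ spell $1$, and make all rewards deterministic. By Step 4, the instance is plain and $\Delta$-separated, and $K=\Omega(m^2)$. We fix the instance and let $n\to\infty$.

After initialization, MG-EUCB runs the greedy algorithm on indices. In epoch $t$, an edge selected $T$ times has index equal to its weight plus a nonnegative bonus
$$\sqrt{(6\log t+4\log m)/T}+O(\log(2T)/T).$$
Call an epoch *irregular* if it belongs to the initialization or selects an edge whose bonus exceeds $1/(200m)$. Each edge can cause $O(m^2\log n)$ irregular epochs. For large $n$, there are thus $O(m^4\log n)$ of them, with an absolute implied constant.

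In a regular epoch, every rejected edge shares a resource with a selected edge whose index is at least as large. The selected edge is then lighter than the rejected one by at most $1/(200m)$. This has two consequences.

- Exactly one selector edge is selected, and it has the largest index in its class.
- A working edge is rejected exactly when it conflicts with that selector edge or with a selected working edge earlier in the order.

The working edges therefore behave as in Step 2. If the selected selector edge spells $0$, no clause edge is accepted. By (1), the epoch then has regret at least $0.09\lfloor\beta m\rfloor$.

In a regular epoch, a selector edge other than $e^*$ is selected only if its bonus is at least $\Delta$. So $e^*$ is selected in all but $O(\log n)$ of the first $n$ epochs, where the constant may depend on the instance. Hence some regular epoch in $[n/2,n]$ selects $e^*$ with bonus $o(1)$.

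In that epoch, each of the $K$ selector edges that spell $0$ has bonus at most $\Delta+o(1)$. Each has therefore been selected at least $(6-o(1))\log n/\Delta^2$ times. These selections occur in distinct epochs, because the class has capacity one.

If $c'$ is small enough, the condition $\Delta\le c'/m$ ensures that at least half of these epochs are regular. No epoch has negative regret. The total regret is thus $\Omega(mK\log n/\Delta^2)=\Omega(m^3\log n/\Delta^2)$. ∎
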